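# The Price of Credibility for an Uninformed Mediator Who Is Paid Only on Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator talks privately to a buyer and a seller and earns the spread between the prices quoted to them. The revenue-optimal mechanisms of Myerson and Satterthwaite and of Fan and Shen assume that the mediator follows an announced rule, although neither player can check this. We ask how much revenue survives when the mechanism must be *credible*: the mediator must not gain from any deviation that neither player can detect, and may always call off the trade. Types are independent, and the buyer's valuation is linear in the buyer's type and may depend on the item's quality. Protocols may have any finite length. Money moves only when trade occurs.

The answer is governed by adverse selection. Suppose that a unit increase in the seller's price raises the buyer's average value for the items supplied by between $0$ and $\gamma<1$. We prove that the worst-case ratio of the optimal revenue to the best credible revenue is $(1+o(1))\ln\frac1{1-\gamma}$ as $\gamma\to1$. A pair of price lists achieves the upper bound, and the lower bound holds against all protocols. With private values the ratio is always below $2.68$, but it exceeds $1.001$ on an instance with two types per player. Thus, unlike a single-item auctioneer, such a mediator cannot always approach the optimal revenue credibly.

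## 1 Introduction

Imagine a seller who knows the quality of an item, a buyer who knows their own taste, and a broker who shuttles between them. The broker starts with no information, speaks to each side in private, and finally quotes each side a price. Fan and Shen (2024) find the revenue-maximizing mechanism for such a mediator, extending the broker theorem of Myerson and Satterthwaite (1983) to interdependent values.

Both results assume that the mediator can commit to how one conversation affects the other. Privacy makes this promise impossible to verify, and the mediator has reasons to break it. Fan and Shen observe that their optimal mechanism loses money on some trades, and the mediator could cancel these and blame the other side. The mediator could also complete profitable trades that the mechanism is supposed to refuse. Finally, the mediator could collect a high price from a buyer who expects good quality, and then offer the seller a price that only the owner of a lemon accepts.

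Akbarpour and Li (2020) call a mechanism credible if its operator has no profitable undetectable deviation. In their single-item setting, credibility restricts the auction format but costs no revenue, because the optimal ascending auction is credible. This remains true when the auctioneer has a private cost (Banchio, Skrzypacz and Yang, 2025). A mediator, however, must elicit the cost from a strategic seller, and the cost may carry information about quality.

In this paper we ask whether multi-round communication can replace the mediator's commitment, and how much revenue is lost if it cannot.

### 1.1 Our Contributions

We keep the valuations and private channels of Fan and Shen. As in their direct mechanisms, each player may reject the final quote, and money moves only if trade occurs. The mediator is bound only by what a player can check alone, and may always recommend against trade.

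We measure adverse selection by the slope of Akerlof's (1970) average-value curve. Let the *price of credibility* $\mathrm{PoC}(\gamma)$ be the worst-case ratio of optimal to credible revenue when this slope lies in $[0,\gamma]$. Our main result, Theorems 1 and 2, is

$$\mathrm{PoC}(\gamma)=(1+o(1))\ln\frac1{1-\gamma}\qquad(\gamma\to1).$$

The upper bound needs no regularity condition. It uses a simple mechanism in which the buyer picks a bid from one list and the mediator picks an offer to the seller from another. The lower bound uses regular instances and covers all protocols, including randomized ones. On these instances, no credible protocol beats a single pair of posted prices by more than a factor $1+o(1)$.

For private values, Theorems 1 and 3 place the worst-case ratio between $1.001$ and $2.68$. A constant fraction of the Myerson–Satterthwaite profit therefore survives without commitment. The lower constant is small, but it does not depend on the length of the protocol, so longer conversations cannot close the gap.

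The lower bounds need both private quotes and the restriction on payments. Section 7 shows that public quotes or enforceable deposits remove the loss.

### 1.2 Additional Related Works

**Intermediated trade.** Fan, Shen, Tang and Wang (2024) study the mediator's problem with and without the power to veto trade. Loertscher and Niedermayer (2007) implement the optimal private-values mechanism by a fee on the seller's posted price, and Niazadeh, Yuan and Kleinberg (2014) approximate it with simple fees. Hajiaghayi et al. (2025) bound the gains from trade under a profit-maximizing broker. In all of these papers the intermediary commits. Eilat and Pauzner (2021) study an intermediary without commitment who maximizes gains from trade. We know of no earlier bounds on the credible revenue of a two-sided intermediary.

**Credible auctions.** Our solution concept follows Akbarpour and Li (2020); see also Dequiedt and Martimort (2015). The closest work is Banchio, Skrzypacz and Yang (2025). They show that an auctioneer with a private cost has no optimal credible *static* mechanism, while the English auction is optimal and credible. The option to walk away, restricted bid sets and the role of public announcements all appear in their paper. Our impossibility results also cover dynamic protocols. Ferreira and Weinberg (2020) and Ganesh and Zhang (2025) obtain credibility through cryptography and collateral.

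**Information design.** Lin and Liu (2024) show that credible persuasion in a lemons market forces a common trading threshold across messages. Their notion of credibility differs from ours, but the collapse to posted prices in Theorem 2 is similar in spirit.

**Techniques.** We use ironing (Myerson, 1981) with the quality weights of Fan and Shen. Randomly shifted grids are a standard tool, and Deng et al. (2022) use geometric scales in bilateral trade. The potential function in Theorem 3 is a quantitative form of the bi-convex separation idea of Aumann and Hart (1986).

## 2 Preliminaries

The buyer's type $t\sim F$ and the item's quality $q\sim G$ are independent, with supports $T$ and $Q$. Each distribution either has finite support or has a density whose support is a compact interval. Write $\bar F(t)$ for the probability of a type at least $t$, and $G(p)=\Pr[q\le p]$.

The buyer's valuation is $v(t,q)=\alpha_1(q)t+\alpha_2(q)$, where $\alpha_1>0$ and $\alpha_2$ are bounded and measurable. The seller knows $q$ and values the item at $q$. This is the reserve price $kq$ of Fan and Shen, for $k>0$, after rescaling quality. Utilities are quasi-linear, and the players cannot trade without the mediator. *Private values* means $v(t,q)=t$.

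When $G(p)>0$, let $\bar v(t,p)=\mathbb E[v(t,q)\mid q\le p]$ be the average value of the items supplied at price $p$.

**Definition 1 (Adverse selection).** An instance has adverse selection at most $\gamma\in[0,1)$ if

$$0\le \bar v(t,p')-\bar v(t,p)\le\gamma\,(p'-p)\tag{1}$$

for all $t\in T$ and all $p<p'$ in $Q$ with $G(p)>0$.

Private values give $\gamma=0$. Example 1 of Fan and Shen has $\gamma=2/3$.

Let $\mathrm{OPT}$ be the supremum of the mediator's expected revenue over all Bayesian incentive compatible, interim individually rational mechanisms. We assume $\mathrm{OPT}>0$.

## 3 Mechanism Space

To express what each player can verify, we describe a communication protocol from each player's side.

**Definition 2 (Protocol).** A protocol consists of two finite trees, called the buyer's and the seller's *conversations*. Each internal node belongs to the mediator or to the player, and its outgoing edges are that party's possible messages. Each leaf carries a price, called a *quote*, or no quote. Play proceeds as follows.

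1. The mediator advances the two conversations one edge at a time, in any order. Each player sees only their own conversation.
2. The mediator ends with a public recommendation. "Not trade" is available at any time. "Trade" is available once both conversations have reached quotes, $P_b$ for the buyer and $P_s$ for the seller.
3. After "trade", the players simultaneously accept or reject. If both accept, the buyer gets the item and pays $P_b$, and the seller receives $P_s$. Otherwise no money moves.

A *behavior* is a possibly randomized rule for the mediator's choices in steps 1 and 2. It may depend on everything said so far in both conversations.

### 3.1 Solution Concept

**Definition 3 (Credible mechanism).** A mechanism consists of a protocol, a behavior, and possibly mixed strategies under which every type of each player best responds. It is *credible* if no other behavior gives the mediator higher expected revenue against these strategies.

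The designer can delete from the trees any message that the mediator never sends. The available deviations are then those that have an innocent explanation for each player, as in Akbarpour and Li (2020). We count "the other side withdrew" as an innocent explanation for no trade.

Our impossibility results use only Bayes–Nash equilibrium. The mechanisms we construct are also perfect Bayesian equilibria.

Let $\mathrm{Cred}$ be the supremum of revenue over credible mechanisms. Then $\mathrm{PoC}(\gamma)$ is the supremum of $\mathrm{OPT}/\mathrm{Cred}$ over instances with adverse selection at most $\gamma$.

**Remark.** The optimal mechanism of Fan and Shen need not be credible. Near the profile $(1.75,1)$ in their Example 1, it charges about $1.75$ and pays about $4.5\ln1.5\approx1.82$. The mediator gains by canceling these trades.

### 3.2 Price-List Mechanisms

An *offer* is a price in $Q$, or a null offer $p_0$ below $Q$. For an offer $p$, define

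$$X(p)=\mathbb E[\alpha_1(q)\mathbf 1_{q\le p}],\qquad C(p)=\mathbb E[(p-\alpha_2(q))\mathbf 1_{q\le p}],\qquad \ell_p(t)=X(p)t-C(p).$$

Thus $\ell_p(t)=G(p)(\bar v(t,p)-p)$ is the joint surplus of the buyer and the mediator when the seller is offered $p$. It is $0$ for the null offer. If $p\le p'$, then $\ell_{p'}-\ell_p$ is non-decreasing in $t$.

**Definition 4 (Price-list mechanism).** Fix bids $b_1,\dots,b_n$ and offers $p_1\le\dots\le p_n$ with $x_k:=G(p_k)>0$.

1. The buyer declines, or chooses an index $k$ and is quoted $b_k$.
2. The protocol lets the mediator quote any listed offer to the seller. The prescribed behavior quotes $p_k$ and recommends trade.
3. The buyer accepts. The seller accepts if and only if the quote is at least $q$.

Index $k$ gives the mediator expected profit $R_k=(b_k-p_k)x_k$ and gives the buyer utility $\ell_{p_k}(t)-R_k$. Declining is index $0$, with the null offer and $R_0=0$. The buyer chooses the largest optimal index, so accepting is optimal too.

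## 4 Problem Analysis

We first record what a price list earns and when it is credible. The proofs of all lemmas are in the appendix.

**Lemma 1.** *Consider a price-list mechanism.*

*(a) If $t_1\le\dots\le t_n$ satisfy $0\le R_k-R_{k-1}\le\ell_{p_k}(t_k)-\ell_{p_{k-1}}(t_k)$ for all $k$, then the revenue is at least $\sum_k\bar F(t_k)(R_k-R_{k-1})$.*

*(b) If $x_1<\dots<x_n$, all $R_k\ge0$, and $(b_k-p_j)x_j\le R_k$ whenever $|j-k|=1$, then the mechanism is credible.*

We next write the commitment benchmark in a convenient form. Let $\bar X=\mathbb E[\alpha_1(q)]$. Let $\bar C:[0,\bar X]\to\mathbb R$ be the lower convex envelope of the compact set of points $(X(p),C(p))$. It is continuous, and $\bar C(0)=0$. Let $c(s)$ be its right derivative, and define

$$\Pi(c)=\max_{t\in\mathbb R}\,(t-c)\bar F(t).$$

**Lemma 2.** $\mathrm{OPT}=\int_0^{\bar X}\Pi(c(s))\,ds$. *With commitment, price lists with all $R_k\ge0$ approach this revenue.*

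The formula restates the ironed optimum of Fan and Shen. We include a proof because we also allow finite supports.

Two further objects will be useful.

- **Buyer thresholds.** Let $s^*=\sup\{s:\Pi(c(s))>0\}$. For $0<s<s^*$, let $t(s)$ be the smallest maximizer in $\Pi(c(s))$. Then $t(s)\in T$ and $t(s)>c(s)$. The function $t(s)$ is non-decreasing, because monopoly prices increase with cost.
- **Rounded offers.** The values $X(p)$ of the offers with $C(p)=\bar C(X(p))$ form a compact set containing $0$ and $\bar X$, and $\bar C$ is affine on each gap of this set. Fix one such offer for each value. Let $p^-(s)$ and $p^+(s)$ be the offers whose values are nearest to $s$ from below and from above, allowing equality. Since $c(s)$ is a subgradient of $\bar C$ at both values, both offers maximize $\ell_p(c(s))$ over all offers $p$.

## 5 An Approximately Optimal Credible Mechanism

**Theorem 1.** *Suppose that an instance has adverse selection at most $\gamma<1$. Let $\lambda=1+\frac1{1-\gamma}$, and let $\kappa>1$ solve $e^{\kappa-1}=\lambda\kappa$. Then credible price-list mechanisms guarantee*

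$$\mathrm{Cred}\ge\mathrm{OPT}/\kappa.$$

*For $\gamma=0$ we have $\kappa<2.68$. As $\gamma\to1$, we have $\kappa=\ln\frac1{1-\gamma}+\ln\ln\frac1{1-\gamma}+O(1)$.*

**Example 1.** Take private values with $t$ and $q$ uniform on $[0,1]$. Here $\mathrm{OPT}=1/24$, and the best single pair of prices earns $1/27$. Use bids $(0.6,0.7)$ and offers $(0.2,0.4)$. After the low bid, both offers earn $0.08$. After the high bid, they earn $0.10$ and $0.12$. The mechanism is therefore credible. Types in $[0.6,0.8)$ bid low and types in $[0.8,1]$ bid high, so the revenue is $1/25$.

The proof chooses lists sparse enough that a change of offer does not pay. Let $M(t,p)=\bar F(t)\ell_p(t)$ be the revenue of the single price pair with buyer threshold $t$ and offer $p$. A *ladder* is a finite sequence of type–offer pairs $(t_k,p_k)_{k=1}^n$ that is non-decreasing in both coordinates. Put

$$W_k=M(t_k,p_k),\qquad L_k=M(t_{k+1},p_k),\qquad L_0=L_n=0,\qquad \Phi=\sum_kW_k-\lambda\sum_kL_k.$$

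The term $L_k$ accounts for the trades that price pairs $k$ and $k+1$ have in common. A committed mediator would subtract each such overlap once. The potential $\Phi$ subtracts it $\lambda$ times, and the excess pays for credibility.

Call a ladder *aligned* if there are $c_1\le\dots\le c_n$ such that $t_k>c_k$, the type $t_k$ maximizes $(t-c_k)\bar F(t)$, and the offer $p_k$ maximizes $\ell_p(c_k)$. Sampling the optimal mechanism along a randomly shifted grid gives the following.

**Lemma 3.** *For every $\delta>0$, some aligned ladder has $\Phi\ge(\mathrm{OPT}-\delta)/\kappa$.*

We then delete and merge pairs for as long as this does not lower the potential.

**Lemma 4.** *Given an aligned ladder with $\Phi>0$, there is a ladder with at least the same potential such that*

$$L_k\ge0\quad\text{and}\quad W_k>\lambda\max\{L_{k-1},L_k\}\qquad(1\le k\le n),\tag{2}$$

$$M(t_k,p_{k+1})\le W_k+W_{k+1}-\lambda L_k\qquad(1\le k<n).\tag{3}$$

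**Proof of Theorem 1.** Fix $0<\delta<\mathrm{OPT}$ and take the ladder given by Lemmas 3 and 4. Write $y_k=\bar F(t_k)$ and $x_k=G(p_k)$. Both are positive because $W_k>0$.

By (1), the margin $\bar v(t,p)-p$ is non-increasing in $p$. Applying this at $t_{k+1}$ gives

$$L_k/x_k\ge W_{k+1}/x_{k+1}\qquad(k<n).\tag{4}$$

Since $L_k<W_{k+1}$, it follows that $x_k<x_{k+1}$.

Define $R_0=0$ and

$$y_kR_k=\min\{\,y_kR_{k-1}+W_k-L_{k-1},\ \ W_k-L_k\,\},\qquad b_k=p_k+R_k/x_k.\tag{5}$$

*Revenue.* By (5), $R_k\le\ell_{p_k}(t_k)\le\ell_{p_k}(t_{k+1})$, so $y_{k+1}R_k\le L_k$. Using this in (5), together with (2) and $\lambda\ge2$, we get

$$0<W_k-L_{k-1}-L_k\le y_k(R_k-R_{k-1})\le W_k-L_{k-1}.$$

Lemma 1(a) therefore applies. The revenue is at least $\sum_kW_k-2\sum_kL_k\ge\Phi$.

*Lowering the offer does not pay.* Let $k\ge2$. By (5) and (2),

$$y_kR_k\ge W_k-\max\{L_{k-1},L_k\}\ge(\lambda-1)L_{k-1}=\frac{L_{k-1}}{1-\gamma}.$$

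Let $m=\bar v(t_k,p_k)-p_k>0$ and $d=p_k-p_{k-1}$. By (1),

$$\bar v(t_k,p_{k-1})-p_{k-1}\ge m+(1-\gamma)d\ge(1-\gamma)(m+d).$$

Since $b_k\le\bar v(t_k,p_k)$ by (5), we conclude that

$$(b_k-p_{k-1})x_{k-1}\le(m+d)x_{k-1}\le\frac{L_{k-1}}{(1-\gamma)y_k}\le R_k.$$

*Raising the offer does not pay.* Let $k<n$ and $u=\bar v(t_k,p_k)-b_k$. Then $y_kR_k=W_k-y_kux_k$, and (5) gives $y_ku\ge L_k/x_k$. Using $\bar v(t_k,p_k)\le\bar v(t_k,p_{k+1})$, then (3), then (4),

$$\begin{aligned}
y_k\big[(b_k-p_{k+1})x_{k+1}-R_k\big]&\le M(t_k,p_{k+1})-W_k-y_ku\,(x_{k+1}-x_k)\\
&\le W_{k+1}-\lambda L_k-L_k\frac{x_{k+1}}{x_k}+L_k\\
&\le(1-\lambda)L_k\le0.
\end{aligned}$$

By Lemma 1(b), the mechanism is credible. Letting $\delta\to0$ proves the bound. The estimates of $\kappa$ follow from $e^{1.68}>2\cdot2.68$ and from $\kappa=1+\ln\lambda+\ln\kappa$. ∎

## 6 Limits of General Protocols

Without commitment there is no reduction to direct mechanisms. We instead exhibit deviations that are available in every protocol.

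### 6.1 Adverse Selection

**Theorem 2.** *For every $\gamma$ sufficiently close to $1$, there is an instance with adverse selection at most $\gamma$ on which*

$$\frac{\mathrm{OPT}}{\mathrm{Cred}}\ge(1-o(1))\ln\frac1{1-\gamma}.$$

*Both distributions have densities, and the instance is regular in the sense of Fan and Shen. Together with Theorem 1, this gives $\mathrm{PoC}(\gamma)=(1+o(1))\ln\frac1{1-\gamma}$.*

In the instance below, the optimal revenue comes from thin margins at many price levels. The mediator can run two copies of any protocol, buying at a low level in one and selling at a high level in the other. Credibility therefore confines almost all revenue to one level.

**Proof.** Let $\varepsilon=1-\gamma$ and $N=\ln(1/\varepsilon)$. Set

$$a=N^{-1/2},\qquad\delta=N^{-2},\qquad B=\delta^{-1/a},\qquad\theta=\frac{64B\varepsilon}{a\delta^2},\qquad H=\theta^{-1/a}.$$

Then $\ln(1/\theta)=N-O(\sqrt N\ln N)$. Take $N$ large enough that $a,\delta,\theta<1$.

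*Step 1: the instance.* Let

$$v(t,q)=t+\gamma(1+1/a)q,\qquad\eta(q)=\varepsilon(1+1/a)q,\qquad G(q)=\theta\,\eta(q)^a\ \text{ for }0\le\eta(q)\le H.$$

Then $\bar v(t,p)=t+\gamma p$, so (1) holds. Also $\eta(q)=q+G(q)/G'(q)-\alpha_2(q)$ is the seller's virtual cost net of quality, and it is increasing.

The buyer's density is proportional to $t^{-2-a}$ on $[1,\bar t\,]$, where $\bar t=H/a^2$. Thus $\bar F(t)\le t^{-1-a}$ on the support, and $\bar F(t)\ge(1-a)t^{-1-a}$ for $1\le t\le H/a$. The buyer's virtual value

$$\phi(t)=t-\frac{\bar F(t)}{F'(t)}=\frac{t}{1+a}\Big(a+(t/\bar t\,)^{1+a}\Big)$$

is increasing and lies in $[a/2,t]$. The instance is therefore regular.

Let $\pi(t,q)$ denote a mechanism's probability of trade. By the virtual surplus formula (Fan and Shen, 2024, Lemma 2 and Theorem 2), the revenue of every incentive compatible, individually rational mechanism satisfies

$$\mathrm{Rev}\le\mathbb E[\pi(\phi-\eta)],\tag{6}$$

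and $\mathrm{OPT}=\mathbb E[(\phi-\eta)^+]$. We also use the standard identities $\mathbb E[\phi\mathbf 1_{t\ge\tau}]=\tau\bar F(\tau)$ for $\tau\in T$, and $\Pi(u)=\mathbb E[(\phi-u)^+]$.

For $1\le u\le H$, the price $u/a$ shows that $\Pi(u)\ge(1-a)^2a^au^{-a}$. Since $\theta\eta^a$ is uniform on $[0,1]$,

$$\mathrm{OPT}=\mathbb E[\Pi(\eta)]\ge(1-a)^2a^a\int_\theta^1\frac\theta x\,dx=(1-o(1))\,\theta N.\tag{7}$$

Define $D(t)=\mathbb E_q[(\phi(t)-B\eta)^+]$. Since $\Pi(u)\le\min\{1,u^{-a}\}$ for $u>0$,

$$\mathbb E[D]=\mathbb E[\Pi(B\eta)]\le\int_0^1\min\{1,\delta\theta/x\}\,dx=\delta\theta\Big(1+\ln\frac1{\delta\theta}\Big)=o(\theta).\tag{8}$$

*Step 2: a way to buy cheaply.* Fix a credible mechanism. Almost every completed trade satisfies $q\le P_s\le P_b$. Otherwise the seller would gain by rejecting, or the mediator would gain by canceling. Discard the null set of buyer types for which this fails with positive conditional probability.

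Let $S(t)=\mathbb E_q[\pi(\phi-\eta)]$, and call $t$ *active* if $S(t)>D(t)$. If no type is active, then (6) and (8) give $\mathrm{Rev}=o(\theta)$, as required. Otherwise, let $t$ be active and write $\pi(t)=\mathbb E_q[\pi(t,q)]$. Then

$$\pi(t)\ge\frac{S(t)}{\phi(t)}>\mathbb E_q\Big[\Big(1-\frac{B\eta}{\phi(t)}\Big)^+\Big]\ge\frac12\Pr\Big[\eta\le\frac a{4B}\Big]=\frac{\theta\delta}2\Big(\frac a4\Big)^a\ge\frac{\theta\delta}8.$$

Moreover, $S(t)>0$ implies $\mathbb E_q[\pi\eta]\le t\,\pi(t)$. Since $v=t+\gamma\eta/\varepsilon$, we get $\mathbb E_q[\pi v]\le t\,\pi(t)/\varepsilon$. The buyer can always reject, so this also bounds the buyer's expected payment. By Markov's inequality, a run with buyer type $t$ ends in a trade with $P_s\le P_b\le2t/\varepsilon$ with probability at least $\theta\delta/16$.

Let $\tau\ge1$ be the infimum of the active types. Choose an active $t^*\le2\tau$ and put $q^*=8\tau/\varepsilon$. Then

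$$\Pr[\text{trade with }P_s\le q^*/2\mid t=t^*]\ge\theta\delta/16.\tag{9}$$

*Step 3: the deviation.* The mediator runs two independent copies of the prescribed behavior, withholding their recommendations.

- The first copy has the real buyer and a simulated seller whose type is drawn from $G$.
- The second copy has the real seller and a simulated buyer of type $t^*$.

Simulated players follow their equilibrium strategies. The mediator recommends trade exactly when both copies recommend it, both simulated players would accept, and the real players' quotes satisfy $P_s\le q^*/2<P_b$.

Each real player takes part in one conversation, so this is an available behavior. It completes a trade exactly when both copies would trade and the quotes satisfy the stated condition. The first copy is distributed as equilibrium play and is independent of the second. Credibility and (9) therefore give

$$\mathrm{Rev}\ge\frac{\theta\delta}{16}\,\mathbb E\big[\mathbf 1_{\rm trade}(P_b-q^*/2)^+\big]\ge\frac{\theta\delta}{32}\,\mathbb E[\pi q\mathbf 1_{q>q^*}],$$

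where the last step uses $P_b\ge q$. Since $\eta\le2\varepsilon q/a$, the choice of $\theta$ yields

$$B\,\mathbb E[\pi\eta\mathbf 1_{q>q^*}]\le\delta\,\mathrm{Rev}.\tag{10}$$

*Step 4: the revenue.* Split the right side of (6) into three parts.

- Inactive types contribute at most $\mathbb E[D]$.
- Active types with $q>q^*$ contribute at most $\mathbb E[D]+\delta\,\mathrm{Rev}$. This follows from (10) and the inequality $\pi(\phi-\eta)\le(\phi-B\eta)^++B\pi\eta$.
- Active types with $q\le q^*$ contribute at most $\tau\bar F(\tau)G(q^*)\le\tau^{-a}\theta(16\tau/a)^a=\theta(16/a)^a$.

Hence $(1-\delta)\mathrm{Rev}\le2\mathbb E[D]+\theta(16/a)^a=(1+o(1))\theta$, uniformly over credible mechanisms. Comparing with (7) proves the theorem. ∎

**Remark.** On this instance, the single price pair with $t=1$ and $\eta(p)=1$ is credible and earns $\theta/(1+a)$. It is therefore asymptotically optimal among all credible mechanisms.

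### 6.2 Private Values

Commitment has value even without adverse selection.

**Theorem 3.** *Let $v(t,q)=t$, with $t$ uniform on $\{4,\,5.05\}$ and $q$ uniform on $\{0.95,\,2\}$. Every credible mechanism earns at most $\frac{899}{900}\mathrm{OPT}$.*

The proof is in Appendix C, and the idea is as follows. Call the low-value buyer and the high-cost seller *weak*. The optimal mechanism refuses trade only when both players are weak, even though they could trade at a positive spread.

The mediator hears from one player at a time. When one player first appears very likely to be weak, the mediator can still steer both toward a trade. The mediator will refrain only if the other player has become much more likely not to be weak. A potential function shows that no protocol can arrange this often enough.

## 7 Discussion

The loss arises from private quotes combined with payment only on trade. Relaxing either one removes it. Take the nearly optimal price lists built in the proof of Lemma 2, with repeated offers removed.

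**Fact 1.** *If both quotes are announced with the recommendation, credible revenue approaches $\mathrm{OPT}$.*

The buyer can now check that bid $b_k$ is paired with offer $p_k$. The only undetectable deviation is to cancel, which forfeits $R_k\ge0$. This is a buyer-first version of the fee-setting implementation of Loertscher and Niedermayer (2007).

**Fact 2.** *Suppose that (1) holds, and that the seller can lodge a deposit in advance with an enforceable refund that depends on the quote. Then credible revenue approaches $\mathrm{OPT}$ even with private quotes.*

In these lists, for $k\ge2$, type $t_k$ is indifferent between indices $k-1$ and $k$ and has non-negative utility. Hence

$$b_kx_k-b_{k-1}x_{k-1}=x_k\bar v(t_k,p_k)-x_{k-1}\bar v(t_k,p_{k-1})\ge(x_k-x_{k-1})b_{k-1},$$

so the bids are non-decreasing. Refund $r_0$ after "not trade". Refund $r_k$ after "trade" at offer $p_k$, whether or not it is accepted. With $x_0=0$, set

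$$r_k-r_{k-1}=(b_k-p_k)x_k-(b_k-p_{k-1})x_{k-1}.$$

Choose $r_0$ so that all refunds are non-negative, and let the deposit equal the expected refund. The players' incentives and expected payoffs are unchanged. After bid $b_k$, moving from offer $j-1$ to offer $j$ changes the mediator's profit by $(b_k-b_j)(x_j-x_{j-1})$. Offer $k$ is therefore optimal.

## 8 Conclusion

We studied an uninformed mediator who communicates privately, is paid only on trade, and cannot commit beyond what each player can verify. For independent types and linear valuations satisfying (1), the worst-case cost of this limitation is a factor $(1+o(1))\ln\frac1{1-\gamma}$, and price lists achieve this factor. With private values the worst-case cost is a constant greater than one. We have not determined that constant, which lies between $1.001$ and $2.68$. Markets with several buyers or sellers also remain open.

# Appendix

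## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 1

(a) If $t\ge t_k$ and $1\le j\le k$, then

$$\ell_{p_j}(t)-\ell_{p_{j-1}}(t)\ge\ell_{p_j}(t_j)-\ell_{p_{j-1}}(t_j)\ge R_j-R_{j-1}.$$

So type $t$ chooses an index at least $k$. The revenue equals $\sum_k\Pr[\text{index}\ge k]\,(R_k-R_{k-1})$, and the bound follows.

(b) The seller sends no message before the recommendation. A behavior therefore amounts to choosing, for each bid, a distribution over the listed offers and "not trade". The last option earns $0\le R_k$.

Let $z_j$ be the bid at which $p_j$ and $p_{j+1}$ are equally profitable. Since $x_j<x_{j+1}$, the offer $p_{j+1}$ is better above $z_j$ and worse below it. The hypothesis says that $b_j\le z_j\le b_{j+1}$. Thus $z_j\le b_k$ for $j<k$, and $z_j\ge b_k$ for $j\ge k$. The profit $(b_k-p_j)x_j$ is therefore maximized at $j=k$. ∎

### A.2 Proof of Lemma 2

*Upper bound.* Fix an incentive compatible, individually rational mechanism with trade probabilities $\pi(t,q)$. Let $U_b(t)$ and $U_s(q)$ be the players' interim gains. Put $A(t)=\mathbb E_q[\alpha_1\pi]$ and $Y(q)=\mathbb E_t[\pi]$. Then

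$$\mathrm{Rev}=\mathbb E[tA-U_b]-\mathbb E[(q-\alpha_2)Y+U_s].$$

Incentive compatibility gives $U_b(t)\ge U_b(t')+(t-t')A(t')$ and $U_s(q)\ge U_s(q')+(q'-q)Y(q')$. So $A$ is non-decreasing and $Y$ is non-increasing.

Let $\tau_s=\inf\{t\in T:A(t)>s\}$ when this set is nonempty. Let $\sigma_u=\sup\{q\in Q:Y(q)>u\}$, or the null offer if that set is empty. Chaining the incentive constraints and using $U_b,U_s\ge0$ gives

$$U_b(t)\ge\int_0^{A(t)}(t-\tau_s)\,ds,\qquad U_s(q)\ge\int_0^{Y(q)}(\sigma_u-q)\,du.$$

Since $(\tau_s-c(s))\Pr[A>s]\le\Pi(c(s))$, the buyer's term satisfies

$$\mathbb E[tA-U_b]\le\int\tau_s\Pr[A>s]\,ds\le\int_0^{\bar X}\Pi(c(s))\,ds+\mathbb E[\bar C(A(t))].$$

For the seller's term, let $q(s)=\min\{p\in Q:X(p)\ge s\}$. This map sends Lebesgue measure on $(0,\bar X)$ to the measure $\alpha_1\,dG$. The sets $\{Y>u\}$ and $\{q\le\sigma_u\}$ agree up to a null set. Hence

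$$\begin{aligned}
\mathbb E[(q-\alpha_2)Y+U_s]&\ge\int_0^1C(\sigma_u)\,du\ge\int_0^1\bar C(X(\sigma_u))\,du\\
&=\int_0^{\bar X}c(s)Y(q(s))\,ds=\mathbb E_t\int_0^{\bar X}c(s)\pi(t,q(s))\,ds\ \ge\ \mathbb E[\bar C(A(t))].
\end{aligned}$$

The last step holds because $c$ is non-decreasing, $0\le\pi\le1$, and $\int\pi(t,q(s))\,ds=A(t)$. Subtracting the two terms proves the upper bound.

*Lower bound.* Take $0=s_0<s_1<\dots<s_n<s^*$. For $k\ge1$, let $t_k=t(s_k)$ and $p_k=p^+(s_k)$. Choose bids so that $R_k-R_{k-1}=\ell_{p_k}(t_k)-\ell_{p_{k-1}}(t_k)$. Since $p_k$ maximizes $\ell_p(c(s_k))$, this difference is at least $(X(p_k)-X(p_{k-1}))(t_k-c(s_k))\ge0$. By Lemma 1(a), the revenue is at least

$$\sum_k\Pi(c(s_k))\big(X(p_k)-X(p_{k-1})\big)\ge\sum_k\Pi(c(s_k))(s_k-s_{k-1}).$$

The inequality follows by summation by parts, since $X(p_k)\ge s_k$ and $\Pi(c(s_k))$ is non-negative and non-increasing. These Riemann sums approach the integral. ∎

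## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 3

By Lemma 2, there is a compact interval $J\subset(0,s^*)$ with $\int_J\Pi(c(s))\,ds\ge\mathrm{OPT}-\delta$.

Let $h(s,t)=st-\bar C(s)$. Convexity gives $\bar C(s)\le sc(s)$. So for $t>c(s)$, we have $h(s,t)\ge s(t-c(s))>0$, and the ratio $(t-c(s))/h(s,t)$ is non-decreasing in $t$. Define a measure on $J$ by

$$d\mu=\frac{t(s)-c(s)}{h(s,t(s))}\,ds.$$

Its density lies in $(0,1/s]$, so it is finite. For $s<s'$ in $J$, the monotonicity of $t(\cdot)$ gives

$$\ln\frac{h(s',t(s'))}{h(s,t(s'))}=\int_s^{s'}\frac{t(s')-c(u)}{h(u,t(s'))}\,du\ge\mu([s,s']).\tag{11}$$

Draw $\omega$ uniformly from $[0,\kappa-1)$. Let $s_1<s_2<\cdots$ be the points of $J$ at $\mu$-distance $\omega$, $\omega+(\kappa-1)$, and so on, from its left end. Put $t_k=t(s_k)$ and $c_k=c(s_k)$. By (11) and the definition of $\kappa$,

$$\lambda\,h(s_{k-1},t_k)\le\lambda e^{-(\kappa-1)}h(s_k,t_k)=h(s_k,t_k)/\kappa.$$

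Now choose $p_k\in\{p^-(s_k),p^+(s_k)\}$ at random so that $\mathbb E[X(p_k)]=s_k$. Use one common uniform variable for all $k$, rounding up when it falls below the required probability. This keeps the offers in order, so every realization is an aligned ladder.

Since $\bar C$ is affine between the two rounded values, $\mathbb E[\ell_{p_k}(t)\mid\omega]=h(s_k,t)$. Therefore

$$\mathbb E[\Phi]\ge\Big(1-\frac1\kappa\Big)\mathbb E\sum_k\bar F(t_k)h(s_k,t_k)=\frac1\kappa\int_J\bar F(t(s))\,h(s,t(s))\,d\mu=\frac1\kappa\int_J\Pi(c(s))\,ds.$$

Some realization attains at least this expectation. ∎

### B.2 Proof of Lemma 4

For the aligned ladder, write $M_{ij}=M(t_i,p_j)$. We first show that on the range $j\le i$, the number $M_{ij}$ is non-negative, non-decreasing in $j$, and non-increasing in $i$.

Let $0\le j'<j\le i$. The function $\ell_{p_j}-\ell_{p_{j'}}$ is non-decreasing, and it is non-negative at $c_j\le c_i<t_i$. This proves the first two claims. For the third, let $i'\ge i\ge j$ and write

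$$M_{i'j}=\bar F(t_{i'})\,\ell_{p_j}(c_i)+X(p_j)\,\bar F(t_{i'})(t_{i'}-c_i).$$

We have $\ell_{p_j}(c_i)\ge\ell_{p_j}(c_j)\ge0$, and $t_i$ is an optimal price for cost $c_i$. So both terms are largest at $i'=i$.

Consider families of disjoint intervals of indices. An interval $[i,j]$ defines the pair $(t_i,p_j)$, so each family defines a ladder. The family of all singletons gives the original ladder. Choose a family that maximizes $\Phi$ and, subject to this, has the fewest intervals. We now use $t_k,p_k,W_k,L_k$ for its ladder. Each $L_k$ with $0<k<n$ equals some $M_{ij}$ with $j<i$, so $L_k\ge0$.

Deleting the $k$th interval changes the potential by

$$-W_k+\lambda(L_{k-1}+L_k-L'),$$

where $L'=M(t_{k+1},p_{k-1})$, or $L'=0$ if $k$ is first or last. The monotonicity above gives $L'\le\min\{L_{k-1},L_k\}$. The change must be negative by our choice of family, which proves (2).

Replacing intervals $k$ and $k+1$ by the smallest interval containing both changes the potential by $M(t_k,p_{k+1})-W_k-W_{k+1}+\lambda L_k$. This is also negative, which proves (3). ∎

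## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 3

Define the *charges* $\beta_b=P_b-3$ and $\beta_s=3-P_s$. A trade earns the mediator $\beta_b+\beta_s$. Each player is *weak* (w) or *eager* (e) with equal probability. A trade gives player $i$ a gain of $1-\beta_i$ if weak and $2.05-\beta_i$ if eager.

*Step 1: the revenue loss.* Let $\pi_{\rm ww},\pi_{\rm we},\pi_{\rm ew},\pi_{\rm ee}$ be the trade probabilities, with the buyer listed first. Let $U_i\ge0$ be the expected gain of the weak type of player $i$.

By imitating the weak type, an eager type obtains $U_i$ plus $1.05$ times the weak type's trade probability. Summing the resulting bounds on expected charges gives

$$4\,\mathrm{Rev}\le4.1\,\pi_{\rm ee}+2\pi_{\rm we}+2\pi_{\rm ew}-0.1\,\pi_{\rm ww}-4(U_b+U_s).\tag{12}$$

The right side is at most $8.1$. This value is attained by trading unless both players are weak, with charge $1$ to a weak player and $1.525$ to an eager player. That mechanism is incentive compatible and individually rational, so $4\,\mathrm{OPT}=8.1$.

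Fix a credible mechanism and let $\Delta=8.1-4\,\mathrm{Rev}$. It suffices to prove $\Delta\ge0.009$.

*Step 2: quantities on the trees.* At a node of player $i$'s conversation, let $w_i$ be the product of the probabilities with which the weak type sends the player's messages on the path to that node. Define $e_i$ in the same way for the eager type. At a leaf with a quote, let $w_i^+$ and $e_i^+$ be these numbers multiplied by the respective acceptance probabilities.

Let $\chi(\beta)=\min\{\max\{\beta,0\},1\}$. Define $A_i$ by backward induction:

- At a leaf with a quote, $A_i=(w_i^++e_i^+)\chi(\beta_i)$. At other leaves, $A_i=0$.
- At a player's node, $A_i$ is the sum over the children.
- At a mediator's node, $A_i$ is the maximum over the children.

Put $d_i=w_i+e_i-A_i\ge0$. At a player's node, each of $w_i,e_i,d_i$ is the sum of its values at the children. Along a mediator's edge, $w_i$ and $e_i$ are unchanged and $d_i$ weakly increases.

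A history $n$ of the mediator determines a node in each conversation. Terminal histories end with a recommendation. Let $\rho(n)$ be the product of the mediator's move probabilities along $n$, and keep only histories with $\rho(n)>0$. Two weak players reach $n$ with probability $\rho(n)w_bw_s$, and similarly for the other type pairs.

For a set $\mathcal C$ of histories, write $\langle f\rangle_{\mathcal C}=\sum_{n\in\mathcal C}\rho(n)f(n)$. We omit the subscript when $\mathcal C$ is the set of terminal histories. Say that $f$ *grows at* $n$ if $\rho(n)f(n)\le\langle f\rangle_{\text{children of }n}$. Define

$$K(n)=w_bw_s\Pr[\text{trade}\mid n,\ \text{both weak}],\qquad Z(n)=d_be_s+d_se_b,$$

with $K(n)=0$ if $w_bw_s=0$. The function $Z$ grows at every non-terminal history. The function $K$ does so with equality, and it equals $\pi_{\rm ww}$ at the root.

*Step 3: bounding $\langle Z\rangle$.* We have $d_be_s=(w_b+e_b)e_s-A_be_s$. The subtracted term is always non-negative. After a "trade" recommendation it is at least $(w_b^++e_b^+)e_s^+\chi(\beta_b)$. Since $1-\chi(\beta)\le(1-\beta)^+$, summing over terminal histories gives

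$$\langle d_be_s\rangle\le\sum_{\sigma\in\{\rm w,e\}}\Big(1-\pi_{\sigma\rm e}+\mathbb E_{\sigma\rm e}\big[\mathbf 1_{\rm trade}(1-\beta_b)^+\big]\Big).$$

The weak buyer can imitate type $\sigma$ while rejecting all charges above $1$, and the seller is eager with probability $1/2$. So each of the two expectations is at most $2U_b$. Adding the symmetric bound for the seller gives

$$\langle Z\rangle\le2(1-\pi_{\rm ee})+(1-\pi_{\rm we})+(1-\pi_{\rm ew})+4(U_b+U_s).$$

With (12), this yields

$$\pi_{\rm ww}+10\langle Z\rangle\le10\Delta.\tag{13}$$

*Step 4: credibility.* Let $V(n)$ be the continuation revenue from $n$, summed over the four type pairs with weights $w_bw_s$, $w_be_s$, $e_bw_s$ and $e_be_s$.

From a non-terminal history $n$, the mediator can finish each conversation by always choosing a child that maximizes $A_i$, and then recommend trade if both charges are positive. For positive charges, $\beta_b+\beta_s\ge2\chi(\beta_b)\chi(\beta_s)$. Credibility therefore requires

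$$V(n)\ge2A_bA_s.\tag{14}$$

The same holds at a terminal "not trade" history, because the mediator could have continued instead of stopping.

In equilibrium, no player completes a trade at a loss with positive probability. Hence

$$V(n)\le2K+3.05(e_bw_s+w_be_s)+4.1\,e_be_s.\tag{15}$$

Let $\psi_i=(A_i-1.7e_i)^+$. If both $\psi_i$ are positive, then $A_i=\psi_i+1.7e_i$ and $w_i=\psi_i+0.7e_i+d_i$. At such a non-terminal history, substituting into (14) and (15) gives

$$K+1.525\,Z\ge\psi_b\psi_s+0.175(\psi_be_s+\psi_se_b)-1.295\,e_be_s.\tag{16}$$

*Step 5: the potential.* Stop each path at its first history with $\psi_b>8e_b$ or $\psi_s>8e_s$, or at its terminal history if there is none. Let $\mathcal C$ be the set of stopping histories. We claim that

$$\psi_b\psi_s\le K+1.525\,Z\qquad\text{on }\mathcal C.\tag{17}$$

We may assume that both $\psi_i$ are positive. There are three cases.

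- At a non-terminal stop, (17) follows from (16), because $0.175\cdot8>1.295$.
- At a "trade" recommendation, $\psi_i\le w_i^+$ and $K=w_b^+w_s^+$.
- At a "not trade" recommendation, (14) forces $A_bA_s=0$, so the $\psi_i$ cannot both be positive.

Now let $\Psi=\psi_b\psi_s+8Z$. We check that $\Psi$ grows at every history before the stop. A recommendation leaves $\Psi$ unchanged. When player $i$ sends a message, $Z$ is the sum of its values at the children, and $\psi_i$ is at most the corresponding sum. When the mediator sends the buyer a message, $d_b$ rises by some $\xi\ge0$, and $\psi_b$ falls by at most $\xi$. So $\Psi$ rises by at least $\xi(8e_s-\psi_s)\ge0$. Messages to the seller are symmetric.

At the root, $w_i=e_i=1$, so

$$\Psi=(0.3-d_b)^+(0.3-d_s)^++8(d_b+d_s)\ge0.09.$$

Combining this with (17) and (13),

$$0.09\le\langle\Psi\rangle_{\mathcal C}\le\langle K\rangle_{\mathcal C}+9.525\,\langle Z\rangle_{\mathcal C}\le\pi_{\rm ww}+10\langle Z\rangle\le10\Delta.$$

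Thus $\Delta\ge0.009$, and $\mathrm{Rev}/\mathrm{OPT}\le1-0.009/8.1=899/900$. ∎
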